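\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\FF}{\mathcal{F}}

\title{Multi-unit Assignment under Dichotomous Preferences:\\ A Proof by One Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider agents who may hold at most one unit of each object, and who care only about the expected number of acceptable objects they receive. \citet{ortega} showed that the egalitarian solution to this problem is Lorenz dominant, single-valued and group strategy-proof. I derive all three properties from a transfer between two agents and a counting step, with no cooperative game, flow network or induction over utility levels. I also give elementary proofs of his results on the competitive solution. Its existence, when no object has more copies than takers, needs no fixed point theorem. An example with eight agents shows that it can exclude the egalitarian outcome, and that two agents can both gain strictly by manipulating it.
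\end{abstract}

\section{Introduction}

In a multi-unit assignment problem, copies of several objects are handed out without payments. An agent may collect many objects, but never two copies of the same one, as when workers sign up for shifts. Preferences are dichotomous if each agent sorts the objects into acceptable and unacceptable ones and wants as many of the former as she can get.

The main result of \citet{ortega} is that the egalitarian (leximin) solution to this problem has three properties that its competitive rival lacks. It is Lorenz dominant, it determines every agent's utility, and no coalition can manipulate it. His proof obtains the first two from a theorem of \citet{dutta} on convex games. For the third, it establishes non-bossiness and then removes agents from the coalition by induction on their utilities.

This paper gives a direct proof. The only property of an egalitarian assignment that it needs, besides efficiency, is that \emph{an agent who holds some of an object is no richer than any agent who wants more of it}.

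Here is the argument for group strategy-proofness. Suppose that a misreport helps someone and hurts none of the liars. The agents who are not hurt then gain in total, so some object has passed from an agent $i$ who is hurt to an agent $j$ who is not. Before the misreport, $i$ held the object and $j$ wanted more of it, so $i$ was no richer than $j$. Afterwards, $j$ holds it and $i$, who is truthful, asks for more, so $j$ is no richer than $i$. This is impossible, because $i$ has become poorer and $j$ has not.

\subsection{Related Literature}

The properties of the egalitarian solution proved below are known, and my contribution is the proof. Three lines of work are relevant.

\begin{enumerate}
\item \emph{Incentives under the leximin rule.} \citet{bm} prove group strategy-proofness when each agent wants a single object, and \citet{cs} prove it for rationing on a bipartite graph. \citet{kps} prove it on an abstract domain described by four axioms, in which Lorenz dominance can fail. \citet{halpern} note that this covers additive dichotomous preferences with one copy of each object. They and \citet{bef} also study deterministic versions of the rule.

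The closest work is \citet{lps}. They prove group strategy-proofness under arbitrary misreports, in a model with weights and fractional demands that contains Ortega's. Their proof is an induction with four cases. It relies on the breakpoint structure of a parametric flow network, on a lemma about subproblems, and on resource monotonicity.

The comparison of $i$ and $j$ described above already appears in their proof of \emph{resource monotonicity} (their Section 3.3), and my Lemma \ref{lem:transfer} corresponds to their Lemma 6. What I add is that this comparison proves group strategy-proofness outright, once unacceptable shares are deleted from the manipulated assignment. Since Lemma \ref{lem:transfer} is immediate from the definition of leximin, the flow network, the subproblems, the induction and the cases can all be dropped.

\item \emph{Lorenz dominance.} Lemma \ref{lem:transfer} is an instance of the exchange condition for lexicographically optimal bases in \citet{fujishige}, who also shows that the lower level sets of such a base are tight. Comparing Lorenz curves through shortfalls below a threshold is a classical device \citep{hlp}. I use both ideas and prove the little that is needed.

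\item \emph{Competitive assignment.} The competitive solution adapts that of \citet{hz}, and Ortega derives its existence from the Gale--Nikaido--Debreu theorem. I instead apply the leximin criterion to prices. This is in the spirit of the algorithm of \citet{dpsv} for linear Fisher markets, which raises prices for as long as all goods can still be sold.
\end{enumerate}

\subsection{Summary of Results}

I prove all three theorems of \citet{ortega}, in the same order. The egalitarian solution is single-valued and Lorenz dominant (Theorem \ref{thm:lorenz}). If no object has more copies than takers, the competitive solution exists, but it may exclude the egalitarian one (Theorem \ref{thm:cce}). The egalitarian solution is group strategy-proof, whereas no selection from the competitive solution is (Theorem \ref{thm:gsp}).

Ortega lets agents misreport only by concealing acceptable objects. Like \citet{lps}, I also let them claim unacceptable ones, provided that these are worth zero to them and cannot be passed on.

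Section \ref{sec:model} sets up the model, Section \ref{sec:solutions} presents the two solutions, and Section \ref{sec:groups} treats manipulation. The proofs are in the Appendix and rely on none of the cited results.

\section{Model}
\label{sec:model}

There is a set $N$ of $n$ agents and a set $M$ of $m$ objects. The \textbf{capacity} $q_k$ of object $k$ is a positive integer. Preferences form a binary $n\times m$ matrix $R$, with $r_{ik}=1$ when agent $i$ accepts object $k$. I write $R_{iM}$ for row $i$ and $R_{Nk}$ for the set of agents who accept $k$. The pair $(R,q)$ is a \textbf{problem}.

A \textbf{random assignment matrix (RAM)} is an $n\times m$ matrix $Z$ such that
\[
0\le z_{ik}\le r_{ik}\quad\text{for all } i,k,
\qquad\qquad
\sum_{i\in N} z_{ik}\le q_k\quad\text{for all } k.
\]
The entry $z_{ik}$ is the probability that $i$ receives a copy of $k$. The RAMs form a non-empty compact set $\FF(R,q)$. Agent $i$'s utility is the row sum $u_i(Z)=\sum_k z_{ik}$, and $u(Z)$ is the utility profile. A RAM is \textbf{efficient} if each column $k$ has the largest possible sum, namely $\min\{q_k,|R_{Nk}|\}$.

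Ortega assumes throughout that $q_k\le|R_{Nk}|$ for all $k$. I need this only for the competitive solution.

\section{Two Efficient Solutions}
\label{sec:solutions}

\subsection{The Egalitarian Solution}

Let $x_{(1)}\le x_{(2)}\le\cdots$ be the coordinates of a vector $x$ in increasing order. The \textbf{leximin order} compares these sorted vectors lexicographically. Every non-empty compact set has a leximin maximum, found by maximizing the continuous functions $x_{(1)},x_{(2)},\ldots$ in turn.

A RAM is \textbf{egalitarian} if its utility profile is a leximin maximum over $\FF(R,q)$. It is then efficient, for otherwise one of its entries could be raised. The \textbf{egalitarian solution (ES)} consists of the utility profiles of the egalitarian RAMs.

A profile $U$ \textbf{Lorenz dominates} $V$ if $U_{(1)}+\dots+U_{(s)}\ge V_{(1)}+\dots+V_{(s)}$ for every $s\le n$, strictly for some $s$.

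\begin{theorem}
\label{thm:lorenz}
In every problem, ES is a single utility profile, and it Lorenz dominates every other feasible utility profile.
\end{theorem}

\subsection{The Constrained Competitive Equilibrium}

The competitive solution gives each agent one unit of artificial money to spend.

\begin{definition}
Let $q_k\le|R_{Nk}|$ for all $k$. A \textbf{constrained competitive equilibrium (CCE)} is a RAM $Z$ and a price vector $p\ge0$ such that $\sum_i z_{ik}=q_k$ for all $k$, and each row $Z_{iM}$ maximizes $\sum_k x_k$ subject to $0\le x\le R_{iM}$ and $p\cdot x\le1$.
\end{definition}

An agent optimizes by buying her acceptable objects cheapest first, until she runs out of objects or of money. That is, an affordable row $Z_{iM}$ is optimal if and only if, for every $k$,
\begin{equation}
\label{eq:cheap}
z_{ik}<r_{ik}\quad\Longrightarrow\quad
p\cdot Z_{iM}=1\ \text{ and }\ z_{i\ell}=0\text{ whenever }p_\ell>p_k .
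\end{equation}

\subsection{Two Examples}

\begin{example}[CCE is multi-valued]
Objects $\alpha$ and $\beta$ have capacity one. Agent $a$ accepts both and agent $b$ accepts only $\beta$. For every $t\in[0,1]$, the prices $(t,2-t)$ support a CCE in which $b$ buys the share $1/(2-t)$ of $\beta$ and $a$ buys everything else.
\end{example}

\begin{example}[CCE excludes ES]
\label{ex:main}
Table \ref{tab:main} shows two problems with eight agents and three objects, each of capacity three. In each problem all CCE give the same utilities, as verified in the Appendix. Under $R'$ they leave agent $f$ with $6/7$. But everybody can have utility at least one: give $\alpha$ to $f,g,h$, a copy of $\beta$ to $a$ and a copy of $\gamma$ to $b$, and divide the rest equally among $c,d,e$. So no CCE of $(R',q)$ is egalitarian.
\end{example}

\begin{table}[ht]
\centering
\caption{Two problems with $q=(3,3,3)$, and their CCE utilities.}
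\label{tab:main}
\medskip
\begin{tabular}{|l|ccc|c|}
\hline
$R$ & $\alpha$ & $\beta$ & $\gamma$ & CCE\\
\hline
$a$ & 1 & 1 & 1 & $6/5$\\
$b$ & 1 & 1 & 1 & $6/5$\\
$c,d,e$ & 0 & 1 & 1 & $6/5$\\
$f,g,h$ & 1 & 0 & 0 & $1$\\
\hline
\end{tabular}
\qquad
\begin{tabular}{|l|ccc|c|}
\hline
$R'$ & $\alpha$ & $\beta$ & $\gamma$ & CCE\\
\hline
$a$ & 1 & 1 & \textbf{0} & $17/14$\\
$b$ & 1 & \textbf{0} & 1 & $17/14$\\
$c,d,e$ & 0 & 1 & 1 & $4/3$\\
$f,g,h$ & 1 & 0 & 0 & $6/7$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}
\label{thm:cce}
If $q_k\le|R_{Nk}|$ for all $k$, a CCE exists. In some such problems, no CCE yields the ES profile.
\end{theorem}

\section{Manipulation by Groups}
\label{sec:groups}

A \textbf{detailed solution} selects a RAM for every reported problem. If the true matrix is $R$ and the report $R'$ leads to $Z'\in\FF(R',q)$, then agent $i$'s \textbf{true utility} is $\sum_k\min\{z'_{ik},r_{ik}\}$. When $R'\le R$, as in Ortega's model, this is simply $u_i(Z')$.

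A detailed solution is \textbf{group strategy-proof} if no coalition, by changing only its own rows of $R$, can weakly raise the true utility of all its members and strictly raise that of one. ES is group strategy-proof if this holds for every detailed solution that selects egalitarian RAMs.

\begin{theorem}
\label{thm:gsp}
ES is group strategy-proof, and no selection from CCE is. More precisely:
\begin{enumerate}
\item[(a)] Let $Z$ be egalitarian for the true problem $(R,q)$ and $Z'$ for a reported problem $(R',q)$. If no agent with $R'_{iM}\ne R_{iM}$ has lower true utility at $Z'$ than at $Z$, then no agent has higher true utility at $Z'$ than at $Z$.
\item[(b)] There is a problem in which two agents, by concealing one object each, both obtain strictly more in every CCE of the reported problem than in any CCE of the true one.
\end{enumerate}
\end{theorem}

For part (b), let $R$ in Table \ref{tab:main} be the truth. If $a$ conceals $\gamma$ and $b$ conceals $\beta$, the report is $R'$ and both utilities rise from $6/5$ to $17/14$. The gain does not depend on which equilibria are chosen, so CCE fails both of Ortega's extensions of group strategy-proofness to multi-valued solutions. His own example works by making demand equal to capacity for some objects. Here every object remains over-demanded.

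\section{Conclusion}

Lorenz dominance and group strategy-proofness have a common cause in this model. Starting from an egalitarian assignment, a group can gain only if some member takes from an outsider who is no richer than she is. Applied to the agents below a utility threshold, this gives Lorenz dominance. Applied to the agents whom a misreport does not hurt, it gives group strategy-proofness, with uniqueness as the case in which nobody lies.

\section*{Appendix: Proofs}

I use one fact about the leximin order.
\begin{quote}
$(\ast)$ A vector improves if one coordinate rises from a value $t$, and at most one other coordinate falls while staying above $t$.
\end{quote}
Indeed, the coordinates below $t$ are unchanged, and one fewer equals $t$.

\begin{lemma}
\label{lem:transfer}
If $Z$ is egalitarian for $(R,q)$, $z_{ik}>0$ and $z_{jk}<r_{jk}$, then $u_i(Z)\le u_j(Z)$.
\end{lemma}

\begin{proof}
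Otherwise, moving a small share of $k$ from $i$ to $j$ is feasible and improves the utility profile by $(\ast)$.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $Z$ be egalitarian for $(R,q)$. If $Y\in\FF(R,q)$ gives a set $C\subseteq N$ more total utility than $Z$ does, then there are $j\in C$, $i\notin C$ and $k\in M$ with
\[
y_{jk}>z_{jk},\qquad y_{ik}<z_{ik},\qquad u_i(Z)\le u_j(Z).
\]
\end{lemma}

\begin{proof}
The set $C$ holds more of some object $k$ under $Y$ than under $Z$. Since $Z$ is efficient, $N\setminus C$ holds less of it. This gives $j$ and $i$. Lemma \ref{lem:transfer} applies because $z_{ik}>y_{ik}\ge0$ and $z_{jk}<y_{jk}\le r_{jk}$.
\end{proof}

\noindent\textbf{Theorem \ref{thm:lorenz}} \emph{In every problem, ES is a single utility profile, and it Lorenz dominates every other feasible utility profile.}

\begin{proof}
Let $Z$ be egalitarian, let $Y$ be any RAM, and put $U=u(Z)$ and $V=u(Y)$. Fix $s\le n$, and let $t=V_{(s)}$ and $C=\{j:U_j\le t\}$. Under $Z$, every agent outside $C$ is strictly richer than every agent in $C$, so Lemma \ref{lem:count} gives $\sum_{j\in C}V_j\le\sum_{j\in C}U_j$. Hence
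\[
\sum_{h\le s}(t-U_{(h)})\ \le\ \sum_{j\in C}(t-U_j)\ \le\ \sum_{j\in C}(t-V_j)\ \le\ \sum_{h\le s}(t-V_{(h)}).
\]
The outer inequalities hold because a sum over a subset is largest when it includes all the positive terms and no negative ones. Thus $\sum_{h\le s}U_{(h)}\ge\sum_{h\le s}V_{(h)}$.

If equality holds for every $s$, then $Y$ is also egalitarian. It remains to show that $V=U$ whenever $Y$ is egalitarian. Theorem \ref{thm:gsp}(a), whose proof uses only the two lemmas, applies with $R'=R$ and gives $V\le U$. By symmetry, $U\le V$.
\end{proof}

\noindent\textbf{Theorem \ref{thm:cce}} \emph{If $q_k\le|R_{Nk}|$ for all $k$, a CCE exists. In some such problems, no CCE yields the ES profile.}

\begin{proof}
Consider the pairs $(Z,p)$ in which $Z$ is an efficient RAM, $p\ge0$, and $p\cdot Z_{iM}\le1$ for all $i$. They form a closed set, which is bounded because $\sum_k p_kq_k\le n$. It contains every efficient RAM paired with the constant price $1/m$. Choose a pair whose \emph{price vector} is a leximin maximum. All its prices are then at least $1/m$.

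Suppose that \eqref{eq:cheap} fails for agent $i$ and object $k$. Then $z_{ik}<r_{ik}$, and either $i$ has money left or she holds some of an object $\ell$ with $p_\ell>p_k$. In the latter case, lower $p_\ell$ slightly, keeping it above $p_k$. In both cases $i$ now has money left.

Transfer to $i$ a fraction $\varepsilon>0$ of every other agent's share of $k$. For small $\varepsilon$, the result is an efficient RAM and $i$ still has money left. So does every other holder of $k$, because $p_k>0$. We can therefore raise $p_k$ slightly without violating any budget. By $(\ast)$, this contradicts the choice of $p$. Hence the chosen pair is a CCE.

The second claim is Example \ref{ex:main}, whose utilities I now verify.
\end{proof}

\begin{proof}[Verification of Table \ref{tab:main}]
Take any CCE of either problem. By the symmetry that swaps $a$ with $b$ and $\beta$ with $\gamma$, assume $p_\beta\le p_\gamma$. The five agents $a,\ldots,e$ buy all six units of $\beta$ and $\gamma$, so $p_\beta<1$. Agents $f,g,h$ exhaust $\alpha$ if and only if $p_\alpha\le1$.

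\emph{Problem $R$.} Suppose $p_\alpha>1$. Then $a$ or $b$ buys some $\alpha$, and so buys in full all objects cheaper than $\alpha$, including $\beta$. These objects thus cost at most one in total. Buying cheapest first, each of $a,\ldots,e$ takes them in full, which exceeds the capacity of $\beta$. Hence $p_\alpha\le1$, and $a,\ldots,e$ hold only $\beta$ and $\gamma$. Each of the five accepts and can afford the bundles of the other four, so each has utility $6/5$.

\emph{Problem $R'$.} If $p_\alpha\le1$, then $a$ gets no $\alpha$ and spends at most $p_\beta<1$, contrary to \eqref{eq:cheap}. So $p_\alpha>1$, and $a$ buys $\beta$ in full. If $p_\beta<p_\gamma$, then so do $c,d,e$, which exceeds its capacity. Hence $p_\beta=p_\gamma$, and $b$ buys $\gamma$ in full. The identical agents $c,d,e$ share the remaining four units and get $4/3$ each. They spend their budgets, so $p_\beta=p_\gamma=3/4$. Then $a$ and $b$ each spend $1/4$ on $\alpha$, while $f,g,h$ each spend $1$. Thus $p_\alpha=7/6$, agents $a$ and $b$ get $1+3/14$, and $f,g,h$ get $6/7$.
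\end{proof}

\noindent\textbf{Theorem \ref{thm:gsp}} \emph{ES is group strategy-proof, and no selection from CCE is.}

\begin{proof}
Part (b) was shown in Section \ref{sec:groups}. For part (a), put $y_{ik}=\min\{z'_{ik},r_{ik}\}$, so that $Y\in\FF(R,q)$. Let $U=u(Z)$, $U'=u(Z')$ and $V=u(Y)$. Then $V$ is the profile of true utilities at $Z'$, and $V\le U'$.

Suppose that some agent gains. Then $C=\{j:V_j\ge U_j\}$ gains in total, and Lemma \ref{lem:count} gives $j\in C$, $i\notin C$ and $k$ with $y_{jk}>z_{jk}$, $y_{ik}<z_{ik}$ and $U_i\le U_j$.

Agent $i$ is hurt, so she reported truthfully, and her rows in $Y$ and $Z'$ agree. Therefore $z'_{ik}<z_{ik}\le r'_{ik}$, while $z'_{jk}\ge y_{jk}>0$. Lemma \ref{lem:transfer}, applied to $Z'$, gives $U'_j\le U'_i$. Altogether,
\[
U_i\ \le\ U_j\ \le\ V_j\ \le\ U'_j\ \le\ U'_i\ =\ V_i\ <\ U_i ,
\]
which is a contradiction.
\end{proof}

\end{document}
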